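# Training and Evaluation Bias of Transport-Based Mutual Information Estimators: Exact Asymptotics and a Universal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the true mutual information lies between the two values obtained by averaging a fitted log-density ratio over its training sample and over fresh data. In regular parametric models, it lies at the midpoint. We prove that, for maximum likelihood triangular transport maps over $\alpha$-Hölder classes in dimension $d<2\alpha$, it lies asymptotically at the fraction $(2\alpha-d)/(4\alpha)$ of the way from the mean evaluation value to the mean training value. This fraction does not depend on the true density, the reference density, or the radius of the class. It follows from exact limits for the Kullback–Leibler risk and the maximized likelihood ratio, whose constants we characterize through a Gaussian variational problem. For integer $\alpha$, no additional smoothness of the true density is needed. The limits also yield a consistent estimator of the bias constant and the sample allocation that asymptotically minimizes the actual mean squared error.

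## 1 Introduction

The mutual information (MI) between $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ is the expectation of a log-density ratio,
$$
I=\mathbb E\,\varphi(X,Y),\qquad \varphi(x,y)=\log\frac{\pi_{Y\mid X}(y\mid x)}{\pi_Y(y)} .
$$
Transport-based estimators learn both densities with Knothe–Rosenblatt (KR) maps from $N$ training samples and average the fitted ratio over $M$ evaluation samples. Li, Baptista and Marzouk (2024) analyzed parametric maps. Building on Wang and Marzouk (2022), Li (2026) treated Hölder classes and bounded the mean squared error (MSE) by a multiple of
$$
M^{-1}+N^{-2a},\qquad a=\frac{2\alpha}{2\alpha+d},\quad d=d_x+d_y .
$$

The fitted ratio can also be averaged over the training sample. The bias of this training value is governed by the maximized log-likelihood ratio per observation, $\mathcal T$. The bias of the evaluation value is governed by the Kullback–Leibler (KL) risk $\mathcal E$. Locating $I$ between them requires the limit of $\mathcal E/\mathcal T$, which convergence rates do not determine.

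In regular parametric models this limit is one, which underlies the criterion of Akaike (1973). The same equality underlies the slope heuristics for linear models of growing dimension (Birgé and Massart, 2007; Saumard, 2012; Arlot, 2019). It can fail for linear smoothers, where trace formulas replace it (Arlot and Bach, 2009).

For nonlinear constrained estimators, Boucheron and Massart (2011), Chatterjee (2014), and van de Geer and Wainwright (2017) proved concentration results for $\mathcal T$ or $\mathcal E$. As the last authors point out, the centering is generally implicit because exact asymptotics for the relevant suprema are unavailable. Recent work on convex and Lipschitz regression (arXiv:2612.35456) addresses rates and their optimality. The closest exact result we know comes from univariate monotone estimation. If $t^*$ maximizes $\mathbb B(t)-t^2$ for a two-sided Brownian motion $\mathbb B$, then $\mathbb E(t^*)^2$ is one third of the expected maximum (Groeneboom, 2011; Pimentel, 2014).

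### 1.1 Contribution

For the estimator of Li (2026), we prove
$$
N^a\mathcal T\to\Gamma,\qquad N^a\mathcal E\to\frac{2\alpha-d}{2\alpha+d}\,\Gamma ,
$$
and give a variational formula for $\Gamma\in(0,\infty)$. To our knowledge, neither the existence of these limits nor their ratio was known for a multivariate Hölder-constrained maximum likelihood estimator. The input law may have atoms and other singular components, provided it has full support and is not purely singular.

The proof borrows subadditivity and the treatment of nonuniform measures from Beardwood, Halton and Hammersley (1959) and Zador (1982). It uses the Lindeberg method for smoothed maxima as in Chatterjee (2005), and it differentiates a convex value function as in Pimentel (2014). The main new step is to assemble nearly optimal local fits into a normalized transport map without losing a constant factor in either Hölder constraint.

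Section 2 fixes the setting, and Section 3 introduces the Gaussian approximation. Sections 4 and 5 give the limits and the optimal allocation. Section 6 concludes, and the appendices contain the proofs.

## 2 Problem setup and preliminaries

Let $Q=[0,1]$, $X\in Q^{d_x}$ and $Y\in Q^{d_y}$, with $d_x,d_y\ge1$ and $\alpha>d/2$. Write $P$ for the joint law and $P_N$ for the empirical training measure.

Set $m=\lceil\alpha\rceil-1\ge1$ and $\beta=\alpha-m$. Let $[f]$ be the **vector** of $\beta$-Hölder seminorms of the derivatives $D^\gamma f$ with $|\gamma|=m$. The Hölder norm is
$$
\|f\|_\alpha=\|f\|_{C^m}+|[f]|_1,\qquad \|f\|_{C^m}=\sum_{|\gamma|\le m}\|D^\gamma f\|_\infty .
$$
Vector inequalities, and the addition of a scalar to a vector, are componentwise.

### 2.1 Conditional transport representation

As in Li (2026), $\pi_{Y\mid X}$ and the factors of the reference density $\prod_j\eta_j$ are $\alpha$-Hölder and bounded away from zero. A conditional KR map induces the density $\prod_j\eta_j(S_j)\,\partial_{y_j}S_j$. Each component $S_j(x,y_{1:j})$ is an increasing bijection of $Q$ in its last argument and satisfies
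$$
c_{\rm mon}\le\partial_{y_j}S_j\le L,\qquad \|S_j\|_\alpha\le L,\qquad \|\partial_{y_j}S_j\|_\alpha\le L. \tag{1}
$$
The estimator $\hat q_{Y\mid X}$ maximizes the likelihood over this class. The estimator $\hat q_Y$ does so over the analogous class without $x$.

We write $S_0$ for the **last component** of the true conditional map, $s_0=\partial_{y_{d_y}}S_0$, and $\eta=\eta_{d_y}$. The following assumption holds throughout.

**Assumption 2.1 (Realizability and support).** The classes contain the true maps, and $S_0$ satisfies (1) with strict inequalities. The law of $X$ has support $Q^{d_x}$, and its absolutely continuous part is nonzero, with density $\rho$.

The conditions on the maps hold once $L$ is large and $c_{\rm mon}$ is small (Li, 2026, Lemma B.4).

### 2.2 Training and evaluation estimators

Let $\hat\varphi=\log(\hat q_{Y\mid X}/\hat q_Y)$. The training estimator is $\widehat I^{\rm tr}_N=P_N\hat\varphi$. The evaluation estimator $\widehat I_{N,M}$ averages $\hat\varphi$ over $M$ independent observations. Define
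$$
\mathcal T_C=P_N\log\frac{\hat q_{Y\mid X}}{\pi_{Y\mid X}},\qquad
\mathcal E_C=P\log\frac{\pi_{Y\mid X}}{\hat q_{Y\mid X}},
$$
and define $\mathcal T_Y,\mathcal E_Y$ in the same way from the marginal densities. Then
$$
\widehat I^{\rm tr}_N=P_N\varphi+\mathcal T_C-\mathcal T_Y,\qquad
P\hat\varphi=I-\mathcal E_C+\mathcal E_Y. \tag{2}
$$
The second equation is the bias identity of Li (2026).

## 3 Gaussian approximation

For a finite measure $\lambda$ on $Q^d$, let $\|\cdot\|_\lambda$ be the $L^2(\lambda)$ norm. Let $W_\lambda$ be the centered Gaussian process with covariance $\int uv\,d\lambda$. We omit the subscript for Lebesgue measure.

### 3.1 The cell problem

Let $p$ be a homogeneous polynomial of degree $\alpha$, with $p=0$ if $\alpha$ is not an integer. For $\ell>[p]$, define
$$
\mathcal C(\ell,p)=\{v:[v+p]\le\ell\},\qquad
J_\tau(v)=\tau W(v)-\tfrac12\|v\|^2,\qquad
\phi(\tau)=\mathbb E\sup_{\mathcal C(\ell,p)}J_\tau .
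$$
This problem describes the likelihood on a small cell where the leading Taylor term of $s_0$ is $p$.

**Proposition 3.1 (Cell constant).** *The limit*
$$
\kappa(\ell,p)=\lim_{\tau\downarrow0}\tau^{-2a}\phi(\tau)=\inf_{\tau>0}\tau^{-2a}\phi(\tau)
$$
*exists and is finite. It is continuous on $\{\ell>[p]\}$, and $\kappa(t\ell,tp)=t^{2-2a}\kappa(\ell,p)$ for $t>0$.*

### 3.2 Reduction of the likelihood

The likelihood and the constraints separate over the components, so each component is fitted separately. Only the last conditional component depends on all $d$ variables. When discussing it, we write $z=(x,y)$, where $y$ is the last coordinate and $x$ collects the other $d-1$.

For an admissible last component $S$, put
$$
U=S-S_0,\qquad u=\partial_yU,\qquad
f_S=\log\frac{\eta(S)\,\partial_yS}{\eta(S_0)\,s_0},\qquad K(S)=-Pf_S .
$$
The functions $u$ form a convex set $\mathcal U$ containing zero, and $U=\int_0^yu$. With $\nu=s_0^{-2}P$ and $k=s_0\,(\log\eta)'(S_0)$, define
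$$
F_N(t)=\sup_S\{t(P_N-P)f_S-K(S)\},\qquad
\Phi(\sigma)=\mathbb E\sup_{u\in\mathcal U}\{\sigma W_\nu(u)-\tfrac12\|u+kU\|_\nu^2\}.
$$
Let $\mathcal T$ and $\mathcal E$ be the contributions of this component to $\mathcal T_C$ and $\mathcal E_C$. Evaluating at the fitted map gives
$$
F_N(1)=\mathcal T,\qquad F_N(t)\ge F_N(1)+(t-1)(\mathcal T+\mathcal E). \tag{3}
$$

**Proposition 3.2 (Gaussian reduction).**

1. *Every moment of $N^a\mathcal T$ and $N^a\mathcal E$ is bounded. The variables $\mathcal T_C-\mathcal T$, $\mathcal E_C-\mathcal E$, $\mathcal T_Y$ and $\mathcal E_Y$ are $o(N^{-a})$ in every $L^j$, $j<\infty$.*
2. *For fixed $t\in(0,2]$, $F_N(t)=\Phi(t/\sqrt N)+o(N^{-a})$ in every $L^j$, $j<\infty$.*
3. *As $\sigma\downarrow0$, $\Phi(\sigma)\asymp\sigma^{2a}$.*

## 4 Exact density risk and MI bias via KR maps

### 4.1 Regularity and the limiting constant

**Assumption 4.1 (Pointwise expansion).** For Lebesgue-almost every $z$, $s_0(z+\zeta)$ equals a polynomial in $\zeta$ of degree at most $\alpha$, up to $o(|\zeta|^\alpha)$.

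For integer $\alpha$, this is automatic by Rademacher's theorem. For other $\alpha$, it holds if the true and reference densities have any Hölder order greater than $\alpha$.

Let $p_z$ be the homogeneous part of degree $\alpha$ of the expansion, so that $[p_z]\le[s_0]$. The absolutely continuous part of $\nu$ has density $\omega=\rho\,\pi_{Y\mid X}/s_0^2$. Set
$$
\Lambda=L-\|s_0\|_{C^m},\qquad
\mathcal L=\{\ell:\ell>[s_0],\ |\ell|_1<\Lambda\},
$$
$$
\Gamma=\sup_{\ell\in\mathcal L}\int_{Q^d}\omega(z)^{d/(2\alpha+d)}\,\kappa(\ell,p_z)\,dz. \tag{4}
$$
The supremum distributes the available Hölder norm among the derivatives of order $m$.

**Proposition 4.1 (Gaussian limit).** *Under Assumption 4.1, $\sigma^{-2a}\Phi(\sigma)\to\Gamma\in(0,\infty)$ as $\sigma\downarrow0$.*

### 4.2 Exact conditional density risk

**Theorem 4.2 (Universal ratio).** *Under Assumptions 2.1 and 4.1, in every $L^j$ with $j<\infty$,*
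$$
N^a\mathcal T_C\to\Gamma,\qquad
N^a\mathcal E_C\to\frac{2\alpha-d}{2\alpha+d}\,\Gamma .
$$

The ratio comes from (3): $\mathcal T+\mathcal E$ is a subgradient at $t=1$ of a function that behaves like $t^{2a}\Gamma N^{-a}$. Thus Akaike's factor $(\mathcal T+\mathcal E)/\mathcal T\approx2$ becomes $4\alpha/(2\alpha+d)$. The theorem also shows that the estimator does not adapt. Its risk has exact order $N^{-a}$ even when the true density is analytic.

If Assumption 4.1 fails, the same ratio holds on average over sample sizes.

**Theorem 4.3 (Arbitrary Hölder densities).** *Under Assumption 2.1 alone, $\mathbb E\mathcal T_C\asymp N^{-a}$. For every sufficiently large fixed $N_0$,*
$$
\frac1{\log n}\sum_{N=N_0}^n\frac1N\,\frac{\mathbb E\mathcal E_C}{\mathbb E\mathcal T_C}
\longrightarrow\frac{2\alpha-d}{2\alpha+d}.
$$

### 4.3 Consequences for mutual information

Put $\theta=(2\alpha-d)/(4\alpha)$ and $b=(2a-1)\Gamma$.

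**Corollary 4.4 (Location of the true MI).** *Under Assumptions 2.1 and 4.1, the following hold.*

1. *We have $\mathbb E\widehat I^{\rm tr}_N-I\sim\Gamma N^{-a}$ and $\mathbb E\widehat I_{N,M}-I\sim-bN^{-a}$. For fixed $w$, the estimator $w\widehat I^{\rm tr}_N+(1-w)\widehat I_{N,M}$ has bias $o(N^{-a})$ if and only if $w=\theta$.*
2. *Let $P_N'$ and $\hat\varphi'$ come from an independent sample of size $N$, and let $\widehat\Delta_N=\frac12(P_N-P_N')(\hat\varphi-\hat\varphi')$. Then $\theta N^a\widehat\Delta_N\to b$ and $\theta\widehat\Delta_N/\mathcal E_C\to1$ in probability.*
3. *If $X$ and $Y$ are independent, then $\widehat I_{N,N}/\widehat I_N^{\rm tr}\to-(2\alpha-d)/(2\alpha+d)$ in probability.*

The benchmark distribution of Li (2026) has $\alpha=d=2$ and satisfies our assumptions for large $L$ and small $c_{\rm mon}$. There the upward training bias is asymptotically three times the downward evaluation bias, and $\theta=1/4$. This statement concerns the exact estimator over (1), rather than the spline approximation in that paper's experiments.

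## 5 Optimal sample allocation

Li (2026, Corollary 5.1) obtains the training order $T^{2/(2a+1)}$ by minimizing an upper bound under the budget $T=N+M$. Theorem 4.2 lets us minimize the MSE itself.

**Corollary 5.1 (Allocation minimizing the MSE).** *Suppose Assumptions 2.1 and 4.1 hold and $V=\operatorname{Var}_P\varphi>0$. If $N^\star$ minimizes $\operatorname{MSE}(\widehat I_{N,T-N})$ over $\log T\le N<T$, then*
$$
N^\star\sim\Big(\frac{2ab^2}{V}\Big)^{1/(2a+1)}T^{2/(2a+1)},\qquad
\operatorname{MSE}=\frac VT\Big[1+\Big(1+\frac1{2a}+o(1)\Big)\frac{N^\star}T\Big].
$$

Corollary 4.4(2) estimates $b$ from a pilot sample, and the sample variance of $\hat\varphi$ on fresh data estimates $V$. The constant in the allocation can therefore be estimated without computing $\kappa$.

## 6 Conclusion and future work

The training and evaluation biases of the Hölder transport estimator share one distribution-dependent constant, and their ratio depends only on $\alpha/d$. Our limits are for a fixed distribution and carry no convergence rate. When $V>0$, both biases are smaller than the sampling noise. The statistic $\widehat\Delta_N$ detects them because that noise cancels in it. We do not know a closed form for $\kappa$, or whether the averaging in Theorem 4.3 is necessary.

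## Appendix A. Proofs for the Gaussian approximation

We use three standard facts. The first two are from van der Vaart and Wellner (1996, Theorem 2.7.1 and Lemma 3.4.2).

- An $\alpha$-Hölder ball on $Q^d$ has sup-norm entropy $O(\varepsilon^{-d/\alpha})$.
- If a class has sup-norm entropy $O(\varepsilon^{-e})$ with $0<e<2$, and its members satisfy $|g|\le B$ and $Pg^2\le R^2\le C$, then
$$
\mathbb E\sup_g|(P_N-P)g|\le C\big(N^{-1/2}R^{1-e/2}+BR^{-e}/N\big). \tag{5}
$$
- By Talagrand's inequality, with probability at least $1-\exp(-s)$ this supremum is at most twice its mean plus $C(R\sqrt{s/N}+Bs/N)$.

We take versions of $W_\lambda$ that are bounded linear functionals on a Hölder space of order strictly between $d/2$ and $\alpha$. The maximizers used below then exist by compactness and coercivity.

### A.1 Gaussian bounds and rescaling

**Lemma A.1.** *Let $v$ range over $\{|[v]|_1\le C_0\}$, let $|\lambda|$ denote total mass, and put $Z(R)=\sup_{\|v\|_\lambda\le R}|W_\lambda(v)|$. For $c>0$, with constants independent of $\lambda$,*
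$$
\|Z(R)\|_{L^2}\le C\big(R+|\lambda|^{d/(4\alpha)}R^{1-d/(2\alpha)}\big), \tag{6}
$$
$$
\mathbb E\sup_v\{\tau W_\lambda(v)-c\|v\|_\lambda^2\}\le C_c\big(\tau^2+|\lambda|^{1-a}\tau^{2a}\big). \tag{7}
$$
*For fixed $\lambda$ and sufficiently large $D$, as $\tau\downarrow0$,*
$$
\mathbb E\sup_{\|v\|_\lambda>D\tau^a}\{\tau W_\lambda(v)-c\|v\|_\lambda^2\}_+=o(\tau^{2a}). \tag{8}
$$

*Proof.* Project $v$ in $L^2(\lambda)$ onto the polynomials of degree at most $m$. The projection contributes $CR$ to (6). The residuals are the image of a subset of a Hölder ball under an $L^2(\lambda)$ contraction, so their entropy is at most $C(|\lambda|^{1/2}/\varepsilon)^{d/\alpha}$. Dudley's bound and Gaussian concentration give (6).

Since $W_\lambda(v)\le Z(R)\max(1,\|v\|_\lambda/R)$, the supremum in (7) is at most $\tau Z(R)+\tau^2Z(R)^2/(4cR^2)$. Take $R^2=\tau^2+|\lambda|^{1-a}\tau^{2a}$.

The variable in (8) obeys the same bound with $R=D\tau^a$, and it vanishes unless $\tau Z(R)>cD^2\tau^{2a}$. We have $\mathbb E\,\tau Z(R)\le CD\tau^{2a}$. For large $D$, Gaussian concentration bounds the probability of this event by $\exp(-c'\tau^{2a-2})$. Cauchy–Schwarz finishes the proof. ∎

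Partition $Q^d$ into cells $A$ of side $\delta=1/n$ and lower corner $z_A$. Let $A(z)$ be the cell containing $z$. Put $u_A(\zeta)=\delta^{-\alpha}u(z_A+\delta\zeta)$. Let $\lambda_A$ be $\delta^{-d}$ times the image of $\lambda|_A$ on the unit cube. For $\sigma=\tau\delta^{\alpha+d/2}$, we have $\sigma^{2a}=\tau^{2a}\delta^{2\alpha}$ and
$$
\sigma W_\lambda(u)-\tfrac12\|u\|_\lambda^2
=\delta^{2\alpha+d}\sum_A\big\{\tau W_{\lambda_A}(u_A)-\tfrac12\|u_A\|_{\lambda_A}^2\big\}, \tag{9}
$$
with independent noises on the cells.

For fixed $\tau$, consecutive values of $\sigma$ have ratio tending to one. Our value functions are nondecreasing in $\sigma$, so asymptotic bounds along this sequence extend to all $\sigma\downarrow0$. Lebesgue's differentiation theorem also gives
$$
\nu_{A(z)}\to\omega(z)\,d\zeta\quad\text{in total variation, for almost every }z. \tag{10}
$$

### A.2 Proof of Proposition 3.1

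If $v\in\mathcal C(\ell,p)$, then $v_A\in\mathcal C(\ell,p)$, because rescaling changes $p$ only by a polynomial of degree at most $m$. By (9), $\phi(\tau\delta^{\alpha+d/2})\le\delta^{2\alpha}\phi(\tau)$. Hence the upper limit of $\sigma^{-2a}\phi(\sigma)$ is at most its infimum, which is finite by (7).

Substituting $tv$ for $v$ gives homogeneity. For $\varepsilon>0$ and $(\ell',p')$ close to $(\ell,p)$, every $v\in\mathcal C(\ell',p')$ satisfies
$$
[v+(1+\varepsilon)p]\le\ell'+[p-p']+\varepsilon[p]\le(1+\varepsilon)\ell .
$$
Thus $\mathcal C(\ell',p')\subset(1+\varepsilon)\mathcal C(\ell,p)$. The same holds with the two pairs exchanged, and continuity follows. ∎

### A.3 Proof of Proposition 3.2

Put $r=N^{-a/2}$ and $q_S=\eta(S)\partial_yS$. The measure $\nu$ has a continuous positive density with respect to the product of the law of $x$ and $dy$.

*(a) Localization.* The densities are bounded above and below, so $K(S)\asymp Pf_S^2\asymp\|q_S-q_{S_0}\|_\nu^2$. Moreover,
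$$
q_S-q_{S_0}=\eta(S)u+O(|U|),\qquad
U=\int_0^yu,\qquad
\int_{S_0}^{S}\eta=\int_0^y(q_S-q_{S_0}).
$$
These identities give $K(S)\asymp\|u\|_\nu^2$. Gronwall's inequality in $y$ gives $\|u+kU\|_\nu\asymp\|u\|_\nu$.

Apply (5) and Talagrand's inequality on $\{K\le4^ir^2\}$ with $s=2^iNr^2$. The resulting bound is $C2^{3i/2}r^2$. After a union bound over $i\ge0$, with probability at least $1-2\exp(-Nr^2)$,
$$
|(P_N-P)f_S|\le C\big(r^2+r^{1/2}K(S)^{3/4}\big)\le K(S)/4+C'r^2
\quad\text{for all }S.
$$
On this event, $F_N(t)$ and $\mathcal E$ are $O(r^2)$. For a large constant $D$, the supremum defining $F_N(t)$ can then be restricted to
$$
\mathcal U_N=\{u\in\mathcal U:\|u\|_\nu\le Dr\}.
$$
Off the event, all quantities are bounded. This proves the moment bounds, including those for $F_N(t)/r^2$.

Every other conditional or marginal component has at most $d-1$ arguments. The same reasoning bounds its contributions by $O(N^{-2\alpha/(2\alpha+d-1)})$ in every $L^j$. This proves part 1. For part 2, convergence in probability now suffices.

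*(b) Linearization.* Compactness and full support give $\epsilon_N:=\sup_{\mathcal U_N}\|u\|_{C^m}\to0$. Uniformly on $\mathcal U_N$,
$$
f_S=\frac{u+kU}{s_0}+o(|u|+|U|),\qquad
K(S)=P(e^{f_S}-1-f_S)=\tfrac12\|u+kU\|_\nu^2+o(r^2).
$$
For the empirical term, write
$$
f_S-\frac u{s_0}=\Big\{\log\Big(1+\frac u{s_0}\Big)-\frac u{s_0}\Big\}+\log\frac{\eta(S)}{\eta(S_0)} .
$$
The first term has $L^2(P)$ norm $o(r)$ and supremum norm $o(1)$. Applying (5) with $R=\varepsilon r$ and letting $\varepsilon\downarrow0$ shows that its empirical process is uniformly $o_P(r^2)$.

The maps $S$ are $(\alpha+1)$-Hölder in $y$. By piecewise polynomial interpolation, they are determined to accuracy $C\varepsilon$ by $\varepsilon$-approximations on $O(\varepsilon^{-1/(\alpha+1)})$ horizontal slices. Their entropy exponent is therefore at most
$$
\frac{d-1}\alpha+\frac1{\alpha+1}<\frac d\alpha .
$$
The second term has $L^2(P)$ norm $O(r)$, so (5) makes its empirical process $o_P(r^2)$ as well. We may thus replace $(P_N-P)f_S$ by $(P_N-P)(u/s_0)$.

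*(c) Gaussian replacement.* Take an $\varepsilon r$-net $\mathcal N\subset\mathcal U_N$ in supremum norm, with $\log|\mathcal N|\le C_\varepsilon Nr^2$. By (5) and (6), passing to this net changes the empirical and Gaussian suprema by at most $(C\varepsilon^{1-d/(2\alpha)}+o(1))r^2$ in mean.

For fixed $\vartheta>0$, define
$$
\Psi(\xi)=\vartheta^{-1}\log\sum_{u\in\mathcal N}\exp\Big(\vartheta\xi(u)-\frac{\vartheta N}2\|u+kU\|_\nu^2\Big).
$$
This differs from the corresponding maximum by at most $C_\varepsilon Nr^2/\vartheta$. Let $\xi_i(u)$ be the centered value of $tu/s_0$ at observation $i$. Replace the $\xi_i$ in $\Psi(\sum_i\xi_i)$, one at a time, by independent Gaussian vectors with the same covariance.

Given the other summands, adding $s\xi_i$ changes $\Psi$ by $\vartheta^{-1}\log\langle e^{s\vartheta\xi_i}\rangle$. Here $\langle\cdot\rangle$ is a weighted average on $\mathcal N$ independent of $\xi_i$. The first two Taylor terms at $s=0$ have matching expectations. For $0\le s\le1$, Jensen's inequality bounds the third derivative by
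$$
8\vartheta^2\langle|\xi_i|^3e^{\vartheta|\xi_i|}\rangle\langle e^{\vartheta|\xi_i|}\rangle .
$$
Its expectation is $O_\vartheta(\epsilon_Nr^2)$ for the original summand and $O_\vartheta(r^3)$ for the Gaussian one. The total change in $\mathbb E\Psi$ is therefore $o(Nr^2)$.

Deleting an original summand changes $\Psi$ by at most $C_\vartheta\langle|\xi_i|\rangle$. The Efron–Stein inequality gives $\operatorname{Var}\Psi\le C_\vartheta Nr^2=o((Nr^2)^2)$.

The Gaussian sum can be written as $t\sqrt N\{W_\nu(u)-W_\nu(s_0)P(u/s_0)\}$. After division by $N$, its second term is uniformly $O(r/\sqrt N)=o(r^2)$ in mean. Let $N\to\infty$, then $\vartheta\to\infty$, and then $\varepsilon\downarrow0$. Removing the Gaussian localization by (8) proves part 2.

*(d) The order of $\Phi$.* The upper bound is (7). For the lower bound, fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int_0^1\psi(x,y)\,dy=0$ for every $x$. Set $u_A=c\,\operatorname{sign}(W_{\nu_A}(\psi))\psi$. Then
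$$
[u]\le Cc,\qquad \|u\|_{C^m}+\|U\|_\alpha\to0,\qquad U(x,1)=0.
$$
Hence $u\in\mathcal U$ for small $c$ and large $n$. Equations (9) and (10) with $\tau=1$, together with Fatou's lemma, give
$$
\liminf\sigma^{-2a}\Phi(\sigma)\ge\tfrac c2\|\psi\|\int\sqrt\omega\,dz-Cc^2 .
$$
This is positive for small $c$. ∎

## Appendix B. Proofs for the exact limits

### B.1 Nearly optimal fits on a cell

We first construct local fits that can be joined. Their mean-zero property will enforce the constraints on the integrated map.

**Lemma B.1.** *Fix $C_0$ and $0<\varepsilon<1/10$. There is $\tau_0>0$ such that, for $\tau\le\tau_0$ and $[p]<\ell\le C_0$, there is a smooth random function $G$, determined by $W$ and independent auxiliary randomness, with the following properties.*

1. *It is supported in $[3\varepsilon,1-3\varepsilon]^d$ and satisfies $\|G\|_{C^m}\le\varepsilon^2$, $[G+p]\le\ell+\varepsilon$, and $\|G\|_{C^{m+2}}\le C_\varepsilon\tau^{-2}$.*
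2. *$\mathbb EG(\zeta)=0$ for every $\zeta$.*
3. *$\mathbb EJ_\tau(G)\ge(\kappa(\ell,p)-C\varepsilon^{d/(4\alpha)})\tau^{2a}$, where $C$ depends only on $C_0,\alpha,d$.*

*Proof.* All errors below are uniform in $(\ell,p)$ as $\tau\downarrow0$. Let $G_0$ maximize $J_\tau$ over $\mathcal C(\ell,p)\cap\{\|v\|\le D\tau^a\}$. By (8) and the infimum formula for $\kappa$,
$$
\mathbb EJ_\tau(G_0)\ge(\kappa(\ell,p)-o(1))\tau^{2a}.
$$
We modify $G_0$ by operations that preserve
$$
\|v\|\le D\tau^a,\qquad [v+p]\le\ell+o(1). \tag{11}
$$
By compactness, (11) implies $\|v\|_{C^m}=o(1)$.

Choose a smooth $0\le\chi\le1$, supported in $[3\varepsilon,1-3\varepsilon]^d$ and equal to one on $[4\varepsilon,1-4\varepsilon]^d$. For $|\gamma|=m$, write $\Delta v=D^\gamma v(\zeta)-D^\gamma v(\zeta')$. Leibniz's rule gives
$$
\Delta(\chi v)=\chi(\zeta)\Delta v+O_\varepsilon\big(\|v\|_{C^m}|\zeta-\zeta'|\big). \tag{12}
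$$
Up to this error, $\Delta(\chi v+p)$ is a convex combination of $\Delta(v+p)$ and $\Delta p$. Multiplication by $\chi$ therefore preserves (11). It lowers $J_\tau$ by at most $\tau|W((1-\chi)v)|$. By (6) with $\lambda=(1-\chi)^2d\zeta$, the expected loss is at most $(C\varepsilon^{d/(4\alpha)}+o(1))\tau^{2a}$.

Extend $\chi G_0$ periodically. The seminorm bound in (11) then holds on $\mathbb R^d$. For pairs at distance at least $\varepsilon$, this follows from the small $C^m$ norm. Closer pairs lie in one period cell or both lie outside the support.

Now choose an independent uniform translation of the torus. Apply the construction to the translated noise, translate the result back, and subtract its integral. The translated noise is independent of the translation, so the resulting function has mean zero at every point. Translation leaves the expected objective unchanged. Subtracting the integral costs at most $D\tau^{1+a}\mathbb E|W(1)|=o(\tau^{2a})$.

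Next convolve with a smooth probability kernel of width $\tau$. This preserves (11) and the mean-zero property, and it bounds the $C^{m+2}$ norm by $C\tau^{-2}$. It changes the function by $O(\tau)$ uniformly, so its cost is $o(\tau^{2a})$ by (6). A final multiplication by $\chi$ gives $G$. ∎

The next lemma will remove the term $kU$. Write $\bar v(x)=\int_0^1v(x,y)\,dy$.

**Lemma B.2.** *For $c>0$ and $\ell>[p]$, let*
$$
\tilde\phi_c(\sigma;\ell,p)=\mathbb E\sup_{v\in\mathcal C(\ell,p)}\{\sigma W(v)-\tfrac12\|v-\bar v\|^2-c\|v\|^2\}.
$$
*Then $\limsup_{\sigma\downarrow0}\sigma^{-2a}\tilde\phi_c(\sigma;\ell,p)\le\kappa(\ell,p)$.*

*Proof.* For small $\varepsilon$, apply Lemma B.1 with $(\ell-3\varepsilon,p)$ and $\tau=\tau_0$ independently to the noise on every cell. Define $g$ by $g_A=G_A$, and let $\sigma=\tau_0\delta^{\alpha+d/2}$.

For pairs at distance at least $\varepsilon\delta$, $g$ contributes at most $2\varepsilon$ to each Hölder quotient. Closer pairs lie in one cell or outside the support. Hence $g\in\mathcal C(\ell,p)$. By (9), independence and centering,
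$$
\mathbb EJ_\sigma(g)\ge\big(\kappa(\ell-3\varepsilon,p)-C\varepsilon^{d/(4\alpha)}\big)\sigma^{2a},\qquad
\mathbb E\|\bar g\|^2\le\delta^{2\alpha+1}.
$$
Let $w$ maximize $J_\sigma$ over $\mathcal C(\ell,p)$. Strong concavity gives $J_\sigma(v)\le J_\sigma(w)-\frac12\|v-w\|^2$ on this set. Consequently,
$$
\|\bar w\|^2\le2\|\bar g\|^2+4\{J_\sigma(w)-J_\sigma(g)\}.
$$
The objective defining $\tilde\phi_c$ is at most
$$
J_\sigma(w)-\tfrac12\|\bar v-\bar w\|^2+(\tfrac12-c)\|\bar v\|^2
\le J_\sigma(w)+\frac{\|\bar w\|^2}{4c}.
$$
Take expectations, let $n\to\infty$, and then let $\varepsilon\downarrow0$ using the continuity of $\kappa$. ∎

### B.2 Polynomial approximation of the true map

For integer $\alpha$, let $p_A$ be the homogeneous polynomial whose derivatives of order $\alpha$ are the averages over $A$ of those of $s_0$. Otherwise let $p_A=0$. Then $[p_A]\le[s_0]$, and $p_{A(z)}\to p_z$ almost everywhere.

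**Lemma B.3.** *Suppose Assumption 4.1 holds, and fix $0<\varepsilon<1/10$. As $n\to\infty$, there are a family of good cells, whose proportion tends to one, and a function $h$ with $\max_A\|h_A\|_{C^m}\to0$, such that the following hold.*

1. *For good $A$, $(s_0-h)_A-p_A$ is a polynomial of degree at most $m$ on $[2\varepsilon,1-2\varepsilon]^d$.*
2. *With $H=\int_0^yh$ and $C$ independent of $\varepsilon$,*
$$
[s_0-h]\le[s_0]+o(1),\quad
\|S_0-H\|_\alpha\le\|S_0\|_\alpha+C\varepsilon+o(1),\quad
\|H(\cdot,1)\|_\alpha\le C\varepsilon+o(1).
$$

*Proof.* Let $e_A$ be $(s_0)_A-p_A$ minus its Taylor polynomial of degree $m$ at zero. These functions have bounded Hölder norm. For almost every $z$, Assumption 4.1 shows that every $C^m$ limit point of $e_{A(z)}$ is a polynomial of degree at most $m$. Its Taylor polynomial vanishes, so it is zero.

Hence there is $\epsilon_n\to0$ such that $\|e_A\|_{C^m}\le\epsilon_n$ for all but a vanishing proportion of cells. Call a column in the $y$ direction good if at most a fraction $\varepsilon$ of its cells violate this bound. Call a cell good if it satisfies the bound and lies in a good column. The proportion of good cells tends to one.

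Choose smooth $\chi_1(x),\chi_2(y)\in[0,1]$ that are supported where all coordinates lie in $[\varepsilon,1-\varepsilon]$ and equal one where all lie in $[2\varepsilon,1-2\varepsilon]$. Set $h_A=\chi_1\chi_2e_A$ on good cells and $h=0$ elsewhere. Part 1 follows.

For $|\gamma|\le m$, both $D^\gamma h$ and $D^\gamma H$ are uniformly $o(\delta^{\alpha-|\gamma|})$. It remains to check top-order increments $\Delta$ between points with $|z-z'|<\varepsilon\delta$. Within a good cell, (12) gives
$$
\Delta h=\chi_1\chi_2\,(\Delta s_0-\Delta p_A)+o(|z-z'|^\beta), \tag{13}
$$
with the cutoffs evaluated at the rescaled point $z$. All other close pairs have $\Delta h=0$. Convexity gives $[s_0-h]\le[s_0]+o(1)$.

Consider $D^\gamma H$ with $|\gamma|=m$. Its $y$ derivative is $o(1)$. If $\gamma$ involves $y$, its whole gradient is $o(1)$. We may therefore assume that $\gamma$ involves only $x$. We may also assume that $z,z'$ lie in one good column, since otherwise $\Delta H=0$.

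Let $g$ be the average of $\nabla D^\gamma S_0$ over $A(z)$ for integer $\alpha$, and let $g=0$ otherwise. Integrate (13), for the pair $(x,t),(x',t)$, over $t\in[0,y]$. Bad cells and the set $\{\chi_2\ne1\}$ have total length at most $5\varepsilon$. The integral of $\nabla_xD^\gamma p_{A(x,t)}$ is $g_x+O(\delta)$. Finally, the vertical increment of $D^\gamma S_0$ is $g_y(y-y')+o(|y-y'|^\beta)$. Together these give
$$
\Delta H=\chi_1\{\Delta S_0-g\cdot(z-z')\}+(O(\varepsilon)+o(1))|z-z'|^\beta .
$$
Since $|g|\le[S_0]_\gamma$, convexity proves the bound on $S_0-H$. On the face $y=1$ we have $S_0=1$, so $\Delta S_0=0$ and $g_x=O(\delta)$. This proves the last bound. ∎

### B.3 Proof of Proposition 4.1

**Lower bound.** Fix $\ell\in\mathcal L$ and a small $\varepsilon>0$. Represent the noise as
$$
W_\nu(v)=W(\sqrt\omega\,v)+W_{\nu^{\rm sing}}(v), \tag{14}
$$
with independent terms. Let $W^A$ be the rescaling of $W$ on $A$. For any constant $w\ge0$, the process $W_{\nu_A}-\sqrt w\,W^A$ has the law of some $W_\lambda$ with $|\lambda|\le\|\nu_A-w\,d\zeta\|_{\rm TV}$. By (6), its supremum on the Hölder unit ball has $L^2$ norm at most
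$$
C\|\nu_A-w\,d\zeta\|_{\rm TV}^{1/2}. \tag{15}
$$

Put $\omega_A=|\nu_A|$, $\tau=\tau_0\sqrt\varepsilon$ and $\sigma=\tau\delta^{\alpha+d/2}$. On each good cell with $\varepsilon\le\omega_A\le1/\varepsilon$, apply Lemma B.1 to $W^A$, with parameters $(\ell,p_A)$ and noise level $\tau/\sqrt{\omega_A}$. Set $u_A^\circ=G_A$ on these cells and $u^\circ=0$ elsewhere. Equations (9), (10) and (15), with bounded convergence, give
$$
\liminf\sigma^{-2a}\,\mathbb E\{\sigma W_\nu(u^\circ)-\tfrac12\|u^\circ\|_\nu^2\}
\ge\int_{\varepsilon<\omega<1/\varepsilon}\omega^{1-a}\kappa(\ell,p_z)\,dz-C\varepsilon^{d/(4\alpha)}. \tag{16}
$$

We now turn $u^\circ$ into an admissible perturbation. Let $U^\circ=\int_0^yu^\circ$. If $\gamma$ involves only $x$ and $|\gamma|\le m+1$, then $D^\gamma U^\circ(z)$ is a sum of at most $n$ independent centered variables, each bounded by $C_\varepsilon\delta^{\alpha+1-|\gamma|}$. By Hoeffding's inequality, its absolute value exceeds $\delta^{\alpha-|\gamma|+1/3}$ with probability at most $2\exp(-c_\varepsilon n^{1/3})$.

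Take a union bound over a grid of mesh $\delta^2$, and use the $C^{m+2}$ bounds between grid points. With probability tending to one,
$$
\|D^\gamma U^\circ\|_\infty\le C_\varepsilon\delta^{\alpha-|\gamma|+1/3}\qquad(|\gamma|\le m+1). \tag{17}
$$
Derivatives involving $y$ satisfy this bound deterministically. In particular, (17) implies $\|U^\circ\|_\alpha=o(1)$.

On this event define
$$
U=U^\circ-H-y\,(U^\circ-H)(x,1),\qquad u=\partial_yU .
$$
Then $U$ vanishes at $y=0$ and $y=1$, and $\|u\|_{C^m}=o(1)$. We also have
$$
[s_0-h+u^\circ]\le\ell+2\varepsilon+o(1).
$$
Indeed, $u^\circ$ contributes at most $2\varepsilon$ for pairs at distance at least $\varepsilon\delta$. A closer pair that meets its support lies in the polynomial region of one good cell, where $[p_A+G_A]\le\ell+\varepsilon$. For all remaining pairs, only $s_0-h$ contributes. Lemma B.3 now gives
$$
\|S_0+U\|_\alpha\le\|S_0\|_\alpha+C\varepsilon+o(1),\qquad
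\|s_0+u\|_\alpha\le\|s_0\|_{C^m}+|\ell|_1+C\varepsilon+o(1).
$$
Thus $u\in\mathcal U$ for small $\varepsilon$ and large $n$.

Moreover, $\|u-u^\circ\|_\infty+\|U\|_\infty=o(\delta^\alpha)$. By (6), the objective of $\Phi$ at $u$ differs from the one in (16) by $o(\sigma^{2a})$ in mean on this event. If (17) fails, use $u=0$. This costs $o(\sigma^{2a})$ by (6) and Cauchy–Schwarz. Letting $\varepsilon\downarrow0$ and optimizing over $\ell$ proves $\liminf\sigma^{-2a}\Phi(\sigma)\ge\Gamma$.

**Upper bound.** Put $r=\sigma^a$. By (8), we may restrict to $\|u\|_\nu\le Dr$, where $\|u\|_{C^m}=o(1)$ uniformly. The norm constraint and lower semicontinuity of the seminorms imply
$$
|[s_0+u]|_1\le\Lambda+o(1),\qquad [s_0+u]\ge[s_0]-o(1).
$$
Replacing $u$ by $(1-\varepsilon)u$ costs $O(\varepsilon r^2)$ in expected supremum, by (6). The new seminorm vector is at most $(1-\varepsilon)[s_0+u]+\varepsilon[s_0]$. This bound is within $o(1)$ of the compact set
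$$
\{\ell\ge[s_0]:|\ell|_1\le\Lambda-\varepsilon(\Lambda-|[s_0]|_1)\}.
$$
Every point of that set is strictly dominated by a member of $\mathcal L$. Hence finitely many constraints $[s_0+u]\le\ell$, with $\ell\in\mathcal L$, cover all the shrunken functions. Each corresponding localized supremum has standard deviation at most $D\sigma r=o(r^2)$. It therefore suffices to bound its expectation for one fixed $\ell\in\mathcal L$.

Fix $c,\tau>0$ and take $\sigma=\tau\delta^{\alpha+d/2}$. Let $\Pi$ average in $y$ within each cell. The operator $1-\Pi$ has norm at most $1+o(1)$ on $L^2(\nu)$, because $\nu$ has a continuous positive density with respect to a product measure. Uniform continuity of $k$ and Cauchy–Schwarz in $y$ give $\|(1-\Pi)(kU)\|_\nu=o(r)$. Therefore
$$
\tfrac12\|u+kU\|_\nu^2\ge\tfrac12\|u-\Pi u\|_\nu^2+2c\|u\|_\nu^2-(2cD^2+o(1))r^2 .
$$
Optimize separately on each cell. The expected supremum is then at most $\delta^{2\alpha+d}\sum_A\psi_A+(2cD^2+o(1))r^2$, where
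$$
\psi_A=\mathbb E\sup_{[v+(s_0)_A]\le\ell}
\{\tau W_{\nu_A}(v)-\tfrac12\|v-\bar v\|_{\nu_A}^2-2c\|v\|_{\nu_A}^2\}.
$$
By (7), $\psi_A\le C_c(\tau^2+\omega_A^{1-a}\tau^{2a})$. Since $\int\omega_{A(z)}dz=|\nu|$, the functions $z\mapsto\psi_{A(z)}$ are uniformly integrable. Their upper limit is at most $C_c\tau^2$ almost everywhere on $\{\omega=0\}$.

Consider a point $z$ satisfying (10) and Assumption 4.1, with $w=\omega(z)>0$. Up to a polynomial of degree at most $m$, we have $(s_0)_{A(z)}=p_z+e$, where $\|e\|_\infty\to0$ and $\|e\|_\alpha\le C$. Thus $v'=v+e$ belongs to $\mathcal C(\ell,p_z)$, on which $\|v'\|_\alpha\le C(1+\|v'\|)$. By (10) and (15), the objective in $\psi_{A(z)}$ is at most
$$
\tau\sqrt w\,W^A(v')-\tfrac w2\|v'-\bar v'\|^2-2cw\|v'\|^2
+\Xi_n(1+\|v'\|)+o(1)(1+\|v'\|^2),
$$
where $\Xi_n$ does not depend on $v$ and $\mathbb E\Xi_n^2\to0$. Absorbing the errors with $cw\|v'\|^2$ gives
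$$
\limsup_n\psi_{A(z)}\le w\,\tilde\phi_c(\tau/\sqrt w;\ell,p_z).
$$

Integrate this bound using uniform integrability, divide by $\tau^{2a}$, and let $\tau\downarrow0$. By (7), the integrands are dominated by $C_c(1+\omega^{1-a})$. Lemma B.2 bounds the resulting upper limit by $\int\omega^{1-a}\kappa(\ell,p_z)\,dz$. Hence
$$
\limsup\sigma^{-2a}\Phi(\sigma)\le\Gamma+2cD^2+C\varepsilon .
$$
Let $c,\varepsilon\downarrow0$. Finally, $0<\Gamma<\infty$ by Proposition 3.2(3). ∎

### B.4 Proof of Theorem 4.2

Propositions 3.2 and 4.1 give $N^aF_N(t)\to t^{2a}\Gamma$ in probability. Taking $t=1$ gives the limit of $N^a\mathcal T$. By (3), for $0<s<1$,
$$
\frac{F_N(1)-F_N(1-s)}s\le\mathcal T+\mathcal E\le\frac{F_N(1+s)-F_N(1)}s .
$$
Letting $N\to\infty$ and then $s\downarrow0$ shows that $N^a(\mathcal T+\mathcal E)\to2a\Gamma$. Thus $N^a\mathcal E\to(2a-1)\Gamma$, and $2a-1=(2\alpha-d)/(2\alpha+d)$. Proposition 3.2(1) accounts for the other components and gives convergence in every $L^j$. ∎

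### B.5 Proof of Theorem 4.3

The order of $\mathbb E\mathcal T_C$ follows from Proposition 3.2. Put $R_t(\sigma)=\Phi(t\sigma)/\Phi(\sigma)$. The function $\Phi$ is nondecreasing. The function $\Phi(\sigma)/\sigma^2$ is nonincreasing, because $\mathcal U$ is convex and contains zero. Hence $R_t$ lies between $1$ and $t^2$. For fixed $t$ near one, (3) and Proposition 3.2 give
$$
(t-1)\Big(1+\frac{\mathbb E\mathcal E_C}{\mathbb E\mathcal T_C}\Big)
\le\log R_t(N^{-1/2})+C(t-1)^2+o(1).
$$
For large $s$, the function $g(s)=\log\Phi(e^{-s/2})+as$ is bounded and Lipschitz. Furthermore,
$$
\log R_t(N^{-1/2})=2a\log t+g(\log N-2\log t)-g(\log N).
$$
The logarithmic average of the last difference tends to zero, since the corresponding integral in $s=\log N$ telescopes. Average the inequality, divide by $t-1$, and let $t\to1$ from each side. ∎

### B.6 Proof of Corollary 4.4

Part 1 follows from (2), Theorem 4.2 and Proposition 3.2(1), since $\theta=(2a-1)/(2a)$.

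For part 2, observe that
$$
(P_N-P)(\hat\varphi-\varphi)=\mathcal T_C+\mathcal E_C-\mathcal T_Y-\mathcal E_Y=(2a\Gamma+o_P(1))N^{-a}.
$$
Bounded density ratios give $\mathbb EP(\hat\varphi-\varphi)^2=O(N^{-a})$. By independence,
$$
(P_N'-P)(\hat\varphi-\varphi)=O_P(N^{-(1+a)/2})=o_P(N^{-a}).
$$
The same statements hold with the samples exchanged. Therefore $N^a\widehat\Delta_N\to2a\Gamma=b/\theta$. Part 3 follows from (2) and the last display with $\varphi=0$. ∎

### B.7 Proof of Corollary 5.1

The bound on $\mathbb EP(\hat\varphi-\varphi)^2$ gives $\mathbb E\operatorname{Var}_P\hat\varphi=V+O(N^{-a/2})$. Hence, uniformly over $\log T\le N<T$,
$$
\operatorname{MSE}-\frac VT=\frac{VN}{T(T-N)}+(b^2+o(1))N^{-2a}+O\Big(\frac{N^{-a/2}}{T-N}\Big).
$$
For $N>T/2$, the last term is negligible relative to the first. For $N\le T/2$, the first two terms sum to at least a constant multiple of $N^{1/2-a}/T$. The last term is again negligible because $a<1$.

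Let $N_T=(2ab^2T^2/V)^{1/(2a+1)}$, which is $o(T)$. With $x=N/N_T$,
$$
\frac{VN}{T(T-N)}+b^2N^{-2a}\ge\frac{VN_T}{T^2}\Big(x+\frac{x^{-2a}}{2a}\Big),
$$
with asymptotic equality for bounded $x$. The function in parentheses diverges at zero and infinity and has its unique minimum at $x=1$. Both assertions follow. ∎
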